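# A Short Convergence Proof for Learning Local Low-Rank Hawkes Processes, with a Corrected Learning Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local low-rank Hawkes processes are fitted by an algorithm that takes a projected gradient step on one block of variables and a conditional gradient step on the other. The main theorem of Shang and Sun bounds its error after $k$ iterations by $5LD^2/(k+1)$ whenever the learning rates satisfy $\xi_k\le 1/L$. However, that statement is false, even for $\xi_k=1/L$ and a Hawkes model with one user and two items. In this paper, we prove the same bound for the same algorithm under the corrected condition $\xi_k\ge k/L$. The proof consists of two inequalities and one telescoping sum. In addition, we show that no schedule with $\xi_k=o(k)$ suffices, that the worst-case error at $\xi_k=1/L$ has order $LD^2/\ln k$, and that changing one line of the algorithm restores the claimed bound at $\xi_k=1/L$.**

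***Index Terms*—Hawkes Process; Conditional Gradient; Convergence Analysis**

## I. Introduction

Hawkes processes describe recurrent interactions between users and items in which each event raises the chance of later ones. Shang and Sun [1] share information across user-item pairs by assuming that the parameter matrices are locally low-rank. Fitting their model is a convex problem with a nonnegativity constraint on one block of variables and a nuclear norm penalty on the other.

Formally, let $F$ be the objective, $L$ the Lipschitz constant of the gradient of its smooth part, and $D$ the diameter bound called $D_{max}$ in [1]. Theorem 1 of [1] asserts that step sizes $\gamma_k=2/(k+1)$ and learning rates $\xi_k\le1/L$ give:

$$F(X^k,Z^k)-F^*\le\frac{5LD^2}{k+1}.\tag{1}$$

**This assertion is false, so we do not prove it as printed.** Each gradient step is damped by $\gamma_k$, and the effective steps $\gamma_k\xi_k$ add up to only $O(L^{-1}\ln k)$.

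In this paper, we show that any two of the algorithm, the learning rate $1/L$, and the bound in eq. (1) can be kept.

| Algorithm | Learning rate | Error bound | Result |
|---|---|---|---|
| As in [1] | $\xi_k\ge k/L$ | $5LD^2/(k+1)$ | Theorem 1 |
| As in [1] | $\xi_k=1/L$ | $5LD^2/\ln(k+1)$ | Theorem 2 |
| One line changed | $\xi_k=1/L$ | $5LD^2/(k+1)$ | Theorem 3 |

Theorem 1 is our replacement for the main theorem of [1]. Theorems 4 and 5 disprove the printed statement. Theorem 4 also shows that the learning rate in the first row and the bound in the second row have the right order.

## II. Related Work

Du et al. [2] combine proximal and conditional gradient steps to learn low-rank Hawkes processes at the rate $O(1/k)$. The averaging scheme in [1] is Lan's primal averaging conditional gradient (PA-CndG) method [3], and our weights $k(k+1)$ come from his analysis. The argument in [1] uses a variational inequality for the projection, tracks distances to an optimum, and invokes a summation lemma from [3]. We know of no earlier correction of that theorem.

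Jaggi [4] shows that conditional gradient methods tolerate an error of order $\gamma_k$ in the linear subproblem; see [5] for a recent treatment. Woodstock [6] bounds the error made when a projection with a long step is used for linear minimization. The closest valid argument that we know is by Garber, Kaplan, and Sabach [7]. They use a proximal step of length $1/(L\gamma_k)$ and compare the value of the proximal subproblem with its value at an optimum. Their loss is a strongly convex function of the sum of the blocks, and their method has no primal averaging.

Our proof of theorem 1 combines these known ideas. Its economy comes from reading the two block updates as a single minimization. This removes the projection inequality, the distance terms, the summation lemma, and the separate treatment of the penalty. What remains is about as long as the classical proof for the one-block conditional gradient method.

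The comparison point in theorem 2 follows Nesterov [8]. Hybrid methods with an undamped proximal step, as in theorem 3, appear in [9], [10]. Testing short steps on a linear function, as in theorem 4, is a standard device.

## III. Model

In this section, we recall the objective of [1] and state the assumptions.

### A. Objective Function

The variable $X=[H;A]\ge0$ collects the base intensities and self-exciting coefficients of all local models, and $Z=[Z_H;Z_A]$ is an auxiliary copy. The objective is $F(X,Z)=f(X,Z)+h(Z)$, where:

$$
\begin{aligned}
f(X,Z)&=\frac1{|\mathcal O|}\sum_{s\in\mathcal O}\Big(X_s^\top\Psi^s-\sum_j\ln(X_s^\top\Phi_j^s)\Big)+\rho\|X-Z\|^2,\\
h(Z)&=\lambda\|Z_H\|_*+\beta\|Z_A\|_*.
\end{aligned}\tag{2}
$$

Here $\mathcal O$ is the set of observed user-item pairs, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. The vectors $\Phi_j^s$ and $\Psi^s$ are nonnegative and depend on the event times $t_j\in[0,T]$ of pair $s$. With one anchor point and decay parameter $\sigma$, they are $\Phi_j^s=(1,\phi_j^s)$ and $\Psi^s=(T,\psi^s)$, where:

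$$\phi_j^s=\sum_{t_l<t_j}e^{-(t_j-t_l)/\sigma},\qquad \psi^s=\sigma\sum_j\big(1-e^{-(T-t_j)/\sigma}\big).\tag{3}$$

Only theorem 5 uses this particular form of $f$ and $h$.

### B. Assumptions

We write $W=(X,Z)$ and use subscripts $1$ and $2$ for the two blocks. We minimize $F$ over a product $C_1\times C_2$ of closed convex sets in Euclidean spaces. In [1], $C_1$ is the nonnegative orthant and $C_2$ is the whole space. Let $\Omega_j\subseteq C_j$ be convex sets, each of diameter at most $D$, and let $\Omega=\Omega_1\times\Omega_2$. Throughout, we assume:

- **(A1)** The function $h$ is finite and convex. On $\Omega$, the function $f$ is convex with an $L$-Lipschitz gradient, where $L>0$.
- **(A2)** The points $U^k$ of the algorithm below exist and lie in $\Omega$, as does a minimizer $W^*=(X^*,Z^*)$ of $F$.

These are the assumptions used in eqs. (19) and (28) of [1]. On unbounded $C_j$, (A2) is a real restriction, both there and here. It holds automatically, for all learning rates, if the sets $C_j=\Omega_j$ are compact and $U^0\in\Omega$. For eq. (2), one can take a box with positive lower bounds on $H$ as $C_1$, and a product of nuclear norm balls as $C_2$.

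## IV. Parameter Estimation

We first restate the algorithm of [1] and then analyze it.

### A. Gradient Update

> **Algorithm 1: Local Low-Rank Hawkes [1]**
>
> **Input:** $W^0=U^0\in\Omega$; learning rates $\xi_k>0$; step sizes $\gamma_k=\frac2{k+1}$.
>
> **for** $k=1,2,\dots$ **do**
> - $Y^{k-1}=(1-\gamma_k)W^{k-1}+\gamma_kU^{k-1}$;
> - $U_1^k=\arg\min_{X\in C_1}\{\langle\nabla_1f(Y^{k-1}),X\rangle+\frac1{2\xi_k}\|X-Y_1^{k-1}\|^2\}$;
> - $U_2^k\in\arg\min_{Z\in C_2}\{\langle\nabla_2f(Y^{k-1}),Z\rangle+h(Z)\}$;
> - $X^k=(1-\gamma_k)X^{k-1}+\gamma_kU_1^k$;
> - $Z^k=(1-\gamma_k)Z^{k-1}+\gamma_kU_2^k$;
>
> **end**

On the orthant, completing the square gives $U_1^k=(Y_1^{k-1}-\xi_k\nabla_1f(Y^{k-1}))_+$, which is the form printed in [1]. That paper starts from $X^0=Z^0$. Our upper bounds do not need this, and our counterexamples respect it.

By convexity, all $W^k=(X^k,Z^k)$ and $Y^k$ lie in $\Omega$. We set $F^*=F(W^*)$ and $\Delta_k=F(W^k)-F^*\ge0$.

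### B. Convergence Analysis

**Theorem 1.** *For any positive learning rates and every $k\ge1$, algorithm 1 satisfies:*

$$\Delta_k\le\frac{D^2}{k+1}\Big(4L+\frac1k\sum_{i=1}^k\frac i{\xi_i}\Big).\tag{4}$$

*In particular, if $\xi_i\ge i/L$ for all $i$, then $\Delta_k\le5LD^2/(k+1)$.*

*Proof.* Fix $k$, write $Y=Y^{k-1}$, and define the convex function:

$$\ell(W)=f(Y)+\langle\nabla f(Y),W-Y\rangle+h(Z).$$

By (A1), $\ell(W)\le F(W)\le\ell(W)+\frac L2\|W-Y\|^2$ on $\Omega$.

By definition, $U^k$ minimizes $\ell(W)+\|X-Y_1\|^2/(2\xi_k)$ over $C_1\times C_2$. Comparing it with $W^*$ gives:

$$\ell(U^k)\le F^*+\frac{D^2}{2\xi_k}.\tag{5}$$

The vector $W^k-Y=\gamma_k(U^k-U^{k-1})$ has squared norm at most $2\gamma_k^2D^2$. Hence:

$$
\begin{aligned}
F(W^k)&\le\ell(W^k)+L\gamma_k^2D^2\\
&\le(1-\gamma_k)F(W^{k-1})+\gamma_k\ell(U^k)+L\gamma_k^2D^2.
\end{aligned}\tag{6}
$$

Insert eq. (5), subtract $F^*$, and multiply by $k(k+1)$:

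$$k(k+1)\Delta_k\le(k-1)k\,\Delta_{k-1}+(4L+k/\xi_k)D^2.$$

Summing over the iterations gives eq. (4). □

### C. Constant Learning Rates

For a constant learning rate, the right side of eq. (4) does not tend to zero. We obtain convergence by moving the comparison point toward $W^{k-1}$.

**Theorem 2.** *If $\xi_k=\xi\in(0,1/L]$ for all $k$, then for every $k\ge1$, algorithm 1 satisfies:*

$$\Delta_k\le\frac{5D^2}{\xi\ln(k+1)}.\tag{7}$$

*Proof.* For $t\in[\gamma_k,1]$, let $V=(1-t)W^{k-1}+tW^*$. The vector

$$V_1-Y_1^{k-1}=\gamma_k(X^*-U_1^{k-1})+(t-\gamma_k)(X^*-X^{k-1})$$

has norm at most $tD$. Comparing $U^k$ with $V$ and using the convexity of $F$, we can replace eq. (5) by:

$$\ell(U^k)\le F^*+(1-t)\Delta_{k-1}+\frac{t^2D^2}{2\xi}.$$

Since $L\le1/\xi$, eq. (6) now yields:

$$\Delta_k\le(1-\gamma_kt)\Delta_{k-1}+\frac{D^2}{\xi}\Big(\frac{\gamma_kt^2}2+\gamma_k^2\Big).\tag{8}$$

Let $b_k=\sum_{i=1}^k1/i$. We have $b_k\le\sqrt{k+1}$, by inspection for $k\le4$ and by induction afterward, since $1/k\le\sqrt{k+1}-\sqrt k$ for $k\ge5$.

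For $k\ge2$, choose $t=(k+1)/(kb_k)$. It lies in $[\gamma_k,1]$ because $1+1/k\le b_k\le(k+1)/2$. Then:

$$
\begin{aligned}
b_k^2(1-\gamma_kt)&=b_k^2-2b_k/k\le b_{k-1}^2,\\
b_k^2\Big(\frac{\gamma_kt^2}2+\gamma_k^2\Big)&\le\frac{k+1}{k^2}+\frac4{k+1}\le\frac5k.
\end{aligned}
$$

Thus $b_k^2\Delta_k\le b_{k-1}^2\Delta_{k-1}+5D^2/(\xi k)$ for $k\ge2$. For $k=1$, eq. (8) with $t=1$ gives $\Delta_1\le3D^2/(2\xi)$. Summing gives $b_k^2\Delta_k\le5b_kD^2/\xi$, and eq. (7) follows from $b_k\ge\ln(k+1)$. □

## V. The Modified Algorithm

The proof in [1] first fails at its eq. (22). That inequality treats $Y_1^k$ as the projection of $Y_1^{k-1}-\xi_k\nabla_1f(Y^{k-1})$, whereas the projection is $U_1^k$. The two points do agree if the first block is not averaged, which suggests a second repair.

**Theorem 3.** *Replace the update of $X^k$ in algorithm 1 by $X^k=U_1^k$. If $\frac2{3L}\le\xi_k\le\frac1L$ for all $k$, then eq. (1) holds for every $k\ge1$.*

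*Proof.* Now $Y_1^{k-1}=X^{k-1}$. Keep $\ell$ from theorem 1, and let $V=(1-\gamma_k)W^{k-1}+\gamma_k(X^*,U_2^k)$. Then $V_2=Z^k$ and $\|V_1-X^{k-1}\|\le\gamma_kD$. The definition of $U_2^k$ gives $\ell(X^*,U_2^k)\le\ell(W^*)\le F^*$.

We use, in turn, smoothness with $L\le1/\xi_k$, the definition of $U_1^k$, and the convexity of $\ell$ with $1/\xi_k\le3L/2$:

$$
\begin{aligned}
F(W^k)&\le\ell(W^k)+\frac{\|X^k-X^{k-1}\|^2}{2\xi_k}+\frac L2\gamma_k^2D^2\\
&\le\ell(V)+\Big(\frac1{2\xi_k}+\frac L2\Big)\gamma_k^2D^2\\
&\le(1-\gamma_k)F(W^{k-1})+\gamma_kF^*+\frac54L\gamma_k^2D^2.
\end{aligned}
$$

Hence $k(k+1)\Delta_k\le(k-1)k\,\Delta_{k-1}+5LD^2$, and summing gives eq. (1). □

## VI. Counterexamples

In this section, we show that a correction is unavoidable. Both examples run algorithm 1 exactly as in [1]: $C_1$ is the orthant, $C_2$ is the whole space, and $X^0=Z^0$.

### A. Effect of the Learning Rate

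**Theorem 4.** *Fix $L,D>0$, positive learning rates $\xi_i$, and $k\ge1$. Let $S_k=\sum_{i=1}^k\gamma_i\xi_i$. There is an instance satisfying (A1) and (A2), with $\Omega_1=\Omega_2=[0,D]$, on which:*

$$\Delta_k\ge\frac{D^2}{144S_k}.\tag{9}$$

*Proof.* Let $\epsilon=D/(12S_k)$, and take:

$$f(x,z)=\epsilon x+\tfrac L2z^2,\qquad h(z)=2LD|z|,\qquad W^0=(D,D).$$

Then $W^*=(0,0)$ and $F^*=0$. If $Y^{i-1}\in\Omega$, then $|\nabla_2f(Y^{i-1})|\le LD$, so $U_2^i=0$. Also $U_1^i=(Y_1^{i-1}-\epsilon\xi_i)_+\in[0,D]$. Thus (A2) holds by induction.

Since $U_1^{i-1}\ge0$, we have $U_1^i\ge(1-\gamma_i)X^{i-1}-\epsilon\xi_i$. Therefore:

$$X^i\ge(1-\gamma_i^2)X^{i-1}-\epsilon\gamma_i\xi_i\qquad(i\ge2).$$

Moreover, $X^1\ge D-\epsilon\xi_1$, and:

$$\prod_{i=2}^k(1-\gamma_i^2)=\prod_{i=2}^k\frac{(i-1)(i+3)}{(i+1)^2}=\frac{(k+2)(k+3)}{6k(k+1)}\ge\frac16.$$

Each factor lies in $[0,1]$, so $X^k\ge D/6-\epsilon S_k=D/12$. Finally, $\Delta_k\ge\epsilon X^k$. □

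If all $\xi_i\le\xi$, then $S_k\le2\xi\ln(k+1)$, and eq. (9) gives $\Delta_k\ge D^2/(288\,\xi\ln(k+1))$. Theorem 2 is therefore sharp up to an absolute constant. For $\xi=1/L$, this lower bound contradicts eq. (1) at $k+1=15000$, since $1440\ln15000<15000$.

More generally, a schedule that guarantees eq. (1) on all instances must have $S_k\ge(k+1)/(720L)$. This excludes every schedule with $\xi_k=o(k)$.

### B. A Hawkes Instance

The preceding instance depends on $k$ and is not a Hawkes likelihood. The failure also occurs on a single instance of eq. (2).

**Theorem 5.** *There is an instance of eq. (2) with one user, two items, and one anchor point, and a constant $c>0$, with the following property. For all learning rates $0<\xi_k\le1/L$, assumptions (A1) and (A2) hold, and $\Delta_k\ge c/\sqrt k$ for every $k\ge1$.*

*Proof.* Take $T=1$, $\rho=1/64$, and $\lambda=\beta=1$. Give item $i$ exactly $N_i$ events at distinct times in $(0,1)$, where $N_1=1$ and $N_2=16$. As $\sigma\to0$, eq. (3) gives $\psi^i\sim N_i\sigma$ and $\phi_j^i=o(\sigma)$. Fix $\sigma$ so small that $\psi^i\ge2\sum_j\phi_j^i$ for both items.

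Let $\Omega_1=\{N_i/2\le H_i\le N_i,\ 0\le A_i\le1\}$ and $\Omega_2=[0,16]^4$. The function $f$ is smooth and convex on a neighborhood of $\Omega$. Let $L$ be any Lipschitz constant of $\nabla f$ on $\Omega$.

When $A=0$ and $Z=0$, the objective equals $p_1(H_1)+p_2(H_2)$, where:

$$p_i(a)=\frac{a-N_i\ln a}2+\frac{a^2}{64},\qquad p_i''(a)=\frac{N_i}{2a^2}+\frac1{32}.$$

Since $p_i'(N_i/2)<0<p_i'(N_i)$, the minimizer $a_i$ of $p_i$ lies in $(N_i/2,N_i)$. On that interval, $0<\xi_kp_i''\le1$. In addition, $L\ge p_1''(1/2)>2$ and $p_2''<1/4$ on $[8,16]$, so $\xi_kp_2''\le1/8$ there.

Let $B=\{a_i\le H_i\le N_i,\ A=0,\ Z=0\}\subset\Omega$. On $B$ we have:

$$\frac{\partial f}{\partial A_i}=\frac12\Big(\psi^i-\frac1{H_i}\sum_j\phi_j^i\Big)\ge0,\qquad\|\nabla_2f\|=\frac{\|H\|}{32}<1.\tag{10}$$

As $h(Z)\ge\|Z\|$, eq. (10) has two consequences. First, the point of $B$ with $H=(a_1,a_2)$ satisfies the first-order optimality conditions, so it is a global minimizer. Second, if $Y^{k-1}\in B$, then the $A$ and $Z$ coordinates of $U^k$ vanish. In that case, let $y_i$ and $u_i$ be the $H_i$ coordinates of $Y^{k-1}$ and $U^k$. The mean value theorem gives, for some $\zeta_i\in[a_i,y_i]$:

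$$u_i-a_i=\big(1-\xi_kp_i''(\zeta_i)\big)(y_i-a_i)\in[0,\,y_i-a_i],\tag{11}$$

with the projection inactive in these coordinates. Hence $U^k\in B$.

Start from $X^0=Z^0$ with $H=(N_1,N_2)$ and $A=0$. At this point the $H$ and $Z$ derivatives of $f$ vanish, and the $A$ derivatives are nonnegative. Thus $W^1=U^1=(X^0,0)\in B$. All later iterates stay in $B$ by induction, which proves (A2).

Let $x_k$ be the $H_2$ coordinate of $X^k$ minus $a_2$, so that $x_1=16-a_2>0$. For $k\ge2$, we have $y_2-a_2\ge(1-\gamma_k)x_{k-1}$, and eq. (11) gives:

$$x_k\ge(1-\gamma_k)\big(1+\tfrac78\gamma_k\big)x_{k-1}.$$

The factor is positive and equals $1-\frac1{4k}+O(k^{-2})$. Taking logarithms and summing gives $x_k\ge c'k^{-1/4}$, with $c'>0$ independent of the learning rates. Finally, $p_2''\ge1/32$ implies $\Delta_k\ge x_k^2/64$. □

Thus no finite value of $D$ makes eq. (1) true on this instance.

## VII. Conclusions

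The convergence theorem of [1] fails under its stated condition $\xi_k\le1/L$. Its conclusion, including the constant $5$, holds for the unchanged algorithm when $\xi_k\ge k/L$, by one comparison with the optimum and one smoothness estimate. The conclusion also holds at $\xi_k=1/L$ once the projected block is no longer averaged. If neither change is made, the worst-case error has order $LD^2/\ln k$. These results concern the optimization guarantee only, and do not address the parallel formulation or the experiments of [1].
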